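# Entropy Convergence Rates of Asynchronous $l$-Complete Approximations for Systems with a Finite Quotient

Claude

*Autonomous unpublished manuscript*

**Abstract.** If partition refinement terminates, the quotient based abstraction (QBA) of a system reproduces its behavior exactly, while the strongest asynchronous $l$-complete approximation (SA$l$CA) may contain spurious trajectories for every $l$. For every behavior generated by a machine with $n$ states, we determine how fast the excess entropy of SA$l$CA tends to zero. There are exactly three possibilities. It is eventually zero, it equals $e^{-\gamma l}$ up to polynomial factors, or it is asymptotic to $c\log l/l$ with a rational $c\in[1,n-1]$. Both $\gamma$ and $c$ are optimal cycle means in finite graphs. Every rational $c\ge1$ occurs. For each $n\geq3$, the value $n-1$ is attained by a system whose QBA is exact for $l=2$. The lower order terms can contain arbitrarily often iterated logarithms.

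## I. Introduction

Symbolic controller synthesis replaces a hybrid system by a finite state abstraction, which is refined whenever it is too coarse. Two refinement schemes are common. QBA splits the cells of a state space partition [2]. SA$l$CA increases the length $l+1$ of the windows on which it agrees with the system [3], [4].

Schmuck, Tabuada and Raisch [1] compared these schemes. They showed that the behavior of the $l$-th QBA is contained in that of SA$l$CA [1, Thm. 7], with equality under a condition called domino consistency. They also constructed realizations of SA$l$CA, indexed by a shift $m\in[0,l]$, which become tighter in the simulation order as $l$ or $m$ grows. These results do not say how large the difference between the two behaviors is, or how fast increasing $l$ removes it.

We answer this question in terms of entropy for all systems on which QBA terminates. We prove matching upper and lower bounds for each such system. As they concern behaviors, no choice of realization can improve them.

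In symbolic dynamics, our question concerns the Markov approximations of a sofic shift. Their entropies are known to converge [5, Sec. 4.4]. The closest result we know is due to Chazottes, Ramírez and Ugalde [6], who proved an exponential upper bound for sofic shifts with the specification property, in the more general setting of Gibbs measures. A stochastic analogue is given in [7]. The rate $\log l/l$ is classical for the capacity of run-length limited sequences, which is an instance of our case $c=1$. Information theoretic limits on the size of abstractions are studied in [8]. We determine the exact exponent in the exponential case, remove all irreducibility assumptions, and show that rates such as $1/l$, $1/l^2$ or $e^{-\sqrt l}$ cannot occur.

Several of our tools are known. Cycle means describe the asymptotics of Perron roots [9], and costs between components of maximal entropy describe zero temperature limits [10]. Our factorization into idempotent strings is a weak form of Simon's theorem [11]. Our last example uses monotone chains of delays, as in the thin timed languages of [12].

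## II. Preliminaries

### A. Notation

Let $W$ be a finite set of external symbols. A *factor* of a string is a block of consecutive symbols. For a set $L$ of strings, $|L|_t$ is the number of its strings of length $t$, and
$$h(L):=\limsup_{t\to\infty}\tfrac1t\log|L|_t$$
is its *entropy*. The entropy of a behavior $\mathcal B\subseteq W^{\mathbb N_0}$ is that of its set of prefixes. We write $\log^{(j)}$ for the $j$-fold iterated natural logarithm. Components of graphs are strongly connected components. The letter $C$ denotes positive constants that depend only on the system and may change between occurrences.

### B. Modelling the Original System

If partition refinement terminates, the resulting quotient is bisimilar to the system [2] and has the same behavior. We therefore use the following setup.

*The behavior $\mathcal B$ is generated by a state machine $\mathcal Q$ with $n$ states and transitions labeled in $W$. Every state is reachable from an initial state and has an outgoing transition.*

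### C. The Entropy Gap of SA$l$CA

Let $F$ be the set of labels of finite paths of $\mathcal Q$, starting in any state. For $l\ge1$, let $F_l$ be the set of strings all of whose factors of length at most $l+1$ lie in $F$. The SA$l$CA behavior $\widehat{\mathcal B}^l$ consists of the signals whose prefixes lie in $F_l$ and whose first $l$ symbols form a prefix of $\mathcal B$ [1, Sec. III].

**Definition 1.** The *entropy gap* is $\Delta_l:=h(\widehat{\mathcal B}^l)-h$, where $h:=h(\mathcal B)$.

Thus $\Delta_l$ is the exponential rate at which the strings of SA$l$CA outnumber those of the exact QBA.

**Lemma 1.** It holds that $h=h(F)$ and $\Delta_l=h(F_l)-h$.

*Proof.* Prefixes of $\widehat{\mathcal B}^l$ lie in $F_l$. Conversely, let $w\in F_l$ and $|w|\ge l$. The first $l$ symbols of $w$ label a path whose start is reached from an initial state by some string $u$ with $|u|<n$. The last $l$ symbols label a path that can be continued forever. Hence $uw$ is a prefix of $\widehat{\mathcal B}^l$, and the two entropies agree. The same argument applies to $\mathcal B$ and $F$. ∎

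## III. Regimes and Their Cycle Means

SA$l$CA forgets the hidden state whenever the output remains uninformative for $l$ steps. In this section we describe the ways in which this can happen.

### A. Regimes

For a string $w$, let $\mu(w)$ be the set of state pairs joined by a path labeled $w$. Under composition, these relations form a finite monoid $M$, and $w\in F$ iff $\mu(w)\neq\emptyset$.

A nonempty string $w\in F$ is *idempotent* if $f=\mu(w)$ satisfies $f^2=f$. For such an $f$, let $I_f$ be the set of nonempty strings with image $f$, let $L_f$ be the set of their factors, and put $h_f:=h(I_f)\le h$. Note that $w\in L_f$ iff $f\in M\mu(w)M$, so membership depends only on $\mu(w)$.

**Definition 2.** A *regime* is a set $S=L_f$ with $h_f=h$. For each regime we fix one such $f$, denoted by $f_S$, and a *marker* $s_S\in I_{f_S}$. A string is *marker-free* if none of its factors is a marker.

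Let $\mathcal A$ be the deterministic labeled graph with vertices $M\setminus\{\emptyset\}$ and edges $\alpha\xrightarrow{a}\alpha\mu(a)$, $a\in W$. Its path labels lie in $F$, so its components have spectral radius at most $e^h$. A component is *critical* if equality holds. Every vertex of the form $\alpha f_S$ lies in a critical component, since all strings of $I_{f_S}$ label closed paths there.

**Lemma 2.** There are positive constants $C,R,l_0,\eta$ such that the following holds.

1. $|I_f|_t\le e^{h_ft}$ and $|L_f|_t\le Ce^{h_ft}$. Among any $C$ consecutive positive integers there is a $t$ with $|I_f|_t\ge e^{h_ft}/C$.
2. Every string in $F$ is a concatenation of fewer than $R$ pieces, each a symbol or an idempotent string. Every string of length $R$ in $F$ has an idempotent factor.
3. $s_Sv\in S$ iff $v$ labels a path of $\mathcal A$ from $f_S$ that stays in the component of $f_S$. If $us_S\in S$ and $s_Sv\in S$, then $us_Sv\in S$.
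4. $s_{S'}\notin S$ for distinct regimes $S,S'$.
5. For $l\ge l_0$, the set $F_l$ has at most $Ce^{(h-\eta)t}$ marker-free strings of length $t$.

*Proof.* See Appendix A-A. ∎

In particular, at least one regime exists.

### B. Two Cycle Means

A *cycle* is a sequence of regimes $S_0,\dots,S_q=S_0$ with $q\ge1$. Our first quantity counts the visible changes that the system can make between two regimes.

**Definition 3.** Consider the paths of $\mathcal A$ that start in $f_S$ and whose label ends with $s_{S'}$. Let $d(S,S')+1$ be the largest number of critical components met by such a path, with $d(S,S')=-\infty$ if there is none. Let $c$ be the largest mean of $d$ along a cycle.

The second quantity measures the entropy lost when the abstraction forgets the state outside a regime.

**Definition 4.** A *bridge* from $S$ to $S'$ is a factorized string
$$g_0u_1g_1\cdots u_kg_k\notin S,\qquad k\ge1,$$
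where $g_0=s_S$, $g_k=s_{S'}$, all $g_i$ are idempotent, and $g_{i-1}u_ig_i\in F$ for $1\le i\le k$. Its *cost* is $\sum_{0<i<k}(h-h_{\mu(g_i)})$. Let $\gamma(S,S')$ be the least cost of such a bridge, or $\infty$ if there is none. Let $\gamma$ be the smallest mean of $\gamma(\cdot,\cdot)$ along a cycle.

Both numbers are determined by finite graphs. In particular, $\gamma(S,S')$ is a shortest path length in a graph on the pairs $(\mu(g_0u_1\cdots g_i),\mu(g_i))$.

**Lemma 3.** The number $c$ is rational, and either $c=0$ or $1\le c\le n-1$. If $\mathcal Q$ is strongly connected, then $c=0$. If $c=0$, then $\gamma>0$.

*Proof.* See Appendix A-B. ∎

### C. Example

For $n\ge3$, let $\mathcal Q_n$ have the states $0,\dots,n-1$, all initial. State $x$ emits $x\bmod(n-1)$ and then either stays or, if $x<n-1$, moves to $x+1$. Here $h=0$, and each regime consists of the repetitions of one symbol. The system can pass from output $0$ back to output $0$ through $n-1$ switches, so $c=n-1$. It can do this only once, whereas SA$l$CA can repeat the passage after $l$ zeros.

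Next consider the machine with transitions $x_1\xrightarrow{1}x_1$ and $x_1\xrightarrow{0}x_2\xrightarrow{0}x_1$. It is strongly connected, with $h=\log\frac{1+\sqrt5}{2}$ and the single regime $F$, for which we take the marker $1$. The only $f$ with $h_f<h$ is $\mu(00)$, where $h_f=0$. The string $1\cdot0\cdot(00)\cdot1$ is a bridge of cost $h$. Hence $c=0$ and $\gamma=h$.

## IV. Comparison between SA$l$CA and QBA

### A. The Three Convergence Rates

We can now state the main result.

**Theorem 1.** Given the setup of Sec. II-B, the following holds for all sufficiently large $l$.

1. If $c=0$ and $\gamma=\infty$, then $\Delta_l=0$.
2. If $c=0$ and $\gamma<\infty$, then $\gamma>0$ and
$$\frac{e^{-\gamma l}}{Cl}\le\Delta_l\le l^{C}e^{-\gamma l}.$$
3. If $c>0$, then $1\le c\le n-1$ and
$$c\log l-c\log\log l-C\ \le\ l\Delta_l\ \le\ c\log l-\log\log l+C.$$

*Proof.* See Appendices A-C to A-E. ∎

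Intuitively, in case 3 the abstraction forgets at no loss of entropy. It makes $c$ changes per window on average, and the timing of each change contributes about $\log l$. In case 2, repeating a spurious change requires stretches of length $l$ with less than full entropy, which are exponentially rare.

The realizations $\widehat{\mathcal Q}^{\mathcal I^l_m}$ of [1, Def. 7] all have the behavior $\widehat{\mathcal B}^l$. Their number of states lies between $|F|_l$ and $\sum_{t\le l}|F|_t$, and is thus $e^{(h+o(1))l}$. Inverting the rates in Thm. 1 gives the following.

**Corollary 1.** Given the setup of Sec. II-B with $h>0$, the cost of achieving $\Delta_l\le\varepsilon$ as $\varepsilon\to0$ is as follows, for every choice of $m$.

| Case | Least $l$ | States of $\widehat{\mathcal Q}^{\mathcal I^l_m}$ |
|---|---|---|
| 1 | bounded | bounded |
| 2 | $\sim\gamma^{-1}\log(1/\varepsilon)$ | $(1/\varepsilon)^{h/\gamma+o(1)}$ |
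| 3 | $\sim c\,\varepsilon^{-1}\log(1/\varepsilon)$ | $(1/\varepsilon)^{(ch+o(1))/\varepsilon}$ |

Hence the size of these realizations is either at most polynomial or superexponential in $1/\varepsilon$.

### B. Sharpness of the Bounds

Neither side of Thm. 1(3) can be improved in general, and no fixed finite list of iterated logarithms describes all systems.

**Theorem 2.** There are finite state machines, each state having a unique output, with the following gaps.

1. For every $n\ge3$, the QBA of $\mathcal Q_n$ is exact for all $l\geq2$, and
$$l\Delta_l=(n-1)(\log l-\log\log l)+O(1).$$
2. For every rational $c\ge1$, some machine satisfies
$$l\Delta_l=c\log l-\log\log l+O(1).$$
3. For every $k\ge1$, some machine satisfies
$$l\Delta_l=(2k+2)\log l-\log^{(2)}l-\log^{(3)}l-\dots-\log^{(k+2)}l+O(1).$$

*Proof.* See Appendix A-F. ∎

These machines have $h=0$. Pairing each output with a freely chosen bit gives $h=\log2$ and leaves $\Delta_l$ unchanged, so the last row of Cor. 1 does occur.

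### C. Some Comments on Control and Future Research

The gap $\Delta_l$ counts all spurious trajectories, so a positive gap need not obstruct a particular control problem. It does identify systems on which increasing $l$ is an inefficient way to approach QBA. By Lem. 3, the slow case requires irreversible transitions, such as a permanent fault or the use of a limited resource.

Our results do not cover behaviors that no finite machine generates. We also leave open whether, in case 3, $l\Delta_l$ is always a linear combination of iterated logarithms up to a bounded error.

## V. Conclusion

For systems with a finite exact quotient, we have determined the rate at which SA$l$CA approaches QBA in entropy. Two cycle means decide which of three rates occurs and give its leading constant. For $n\ge3$ states, the slowest rate is $(n-1)\log l/l$, and it occurs even if QBA is exact for $l=2$.

## Appendix A: Proofs

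### A. Preliminaries

*Proof of Lem. 2.*

(1) As $I_f$ is closed under concatenation, $|I_f|_{jt}\ge(|I_f|_t)^j$, which gives the first bound. Every nonempty $w\in L_f$ can be completed to $uwv\in I_f$ with $|u|,|v|<|M|$. This gives the second bound and $h(L_f)=h_f$. Since $L_f$ is closed under factors, $|L_f|_t$ is submultiplicative, so $|L_f|_t\ge e^{h_ft}$. A fixed fraction of these strings share one completion $(u,v)$, which gives the last claim.

(2) Given $R$ consecutive pieces, color each pair of cut points by the image of the string between them. For large $R$, Ramsey's theorem gives a monochromatic triangle. Hence some block of at least two pieces is idempotent. A factorization with the fewest pieces therefore has fewer than $R$ of them. Taking single symbols as pieces gives the second claim.

(3) Write $f=f_S$. The path stays in the component of $f$ iff $f\mu(v)\beta=f$ for some $\beta\in M$, which implies $s_Sv\in S$. Conversely, let $\alpha f\mu(v)\beta=f$. Then $f=\alpha^jf(\mu(v)\beta)^j$ for all $j\geq1$. Choosing $j$ such that $(\mu(v)\beta)^j$ equals its square gives $f(\mu(v)\beta)^j=f$, as required. Finally, $f\mu(v)\beta=f$ implies $\mu(us_Sv)\beta=\mu(us_S)$, which proves the second claim.

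For the remaining parts we use that a proper subshift of an irreducible sofic shift has strictly smaller entropy [5, Cor. 4.4.9]. Each $L_f$ is the language of an irreducible sofic shift. Hence the strings of a regime $S$ that avoid a given nonempty $v\in S$ have entropy less than $h$, possibly $-\infty$.

(4) If $s_{S'}\in S$, then $f_S\in Mf_{S'}M$, so $S'\subseteq S$. As both have entropy $h$, they are equal.

(5) By (2), a marker-free string of $F$ has fewer than $R$ pieces. Each is a symbol, a string of some $I_f$ with $h_f<h$, or a string of a regime that avoids its marker. So these strings have entropy less than $h$. Choose $\eta>0$ and $l_0$ such that at most $e^{(h-\eta)l_0}$ of them have length $l_0$, and cut marker-free strings of $F_l$ into blocks of this length. ∎

For $0\le\varepsilon\le1$, define the *weight* of a set of strings by
$$Z_\varepsilon(L):=\sum_{w\in L}e^{-(h+\varepsilon)|w|}.$$
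If $Z_\varepsilon(F_l)$ is finite then $\Delta_l\le\varepsilon$, and otherwise $\Delta_l\ge\varepsilon$. We use four facts, where $\varepsilon>0$.

- **(F1)** A regime $S$ has weight at most $C/\varepsilon$. The set $G_S:=\{g\in I_{f_S}:|g|\ge l\}$ has weight at least $e^{-\varepsilon l}/(C\varepsilon)$.
- **(F2)** The labels of closed paths at a vertex of a critical component have weight at least $1/(C\varepsilon)$.
- **(F3)** At most $C(t+1)^{j-1}e^{ht}$ paths of length $t$ in $\mathcal A$ meet at most $j$ critical components.
- **(F4)** If $g_{i-1}u_ig_i\in F$ for $1\le i\le N$ and $|g_i|\ge l$ for $0<i<N$, then $g_0u_1g_1\cdots u_Ng_N\in F_l$.

Fact (F1) follows from Lem. 2(1). Facts (F2) and (F3) follow from the Perron–Frobenius theorem, applied to each component. Fact (F4) holds because a factor of length $l+1$ cannot extend beyond both ends of a string of length at least $l$.

### B. Proof of Lem. 3

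Take a path that meets $d+1$ critical components, and insert a closed path at one fixed vertex in each. Since $\mathcal A$ is deterministic, the times of leaving the components determine the insertions. Thus (F2) gives $Z_\varepsilon(F)\ge\varepsilon^{-d-1}/C$.

The labels of closed paths at a state of $\mathcal Q$ are closed under concatenation. As in Lem. 2(1), each component of $\mathcal Q$ therefore carries at most $Ce^{ht}$ strings of length $t$. If $\mathcal Q$ has $\kappa$ components, this gives $Z_\varepsilon(F)\le C\varepsilon^{-\kappa}$. Letting $\varepsilon\to0$ yields $d\le\kappa-1$.

The paths in Def. 3 start and end in critical components. By Lem. 2(3) and 2(4), these components differ if $S\ne S'$. So $d(S,S)$ is a nonnegative integer, and every finite $d(S,S')$ with $S\ne S'$ is at least $1$. As $c$ is attained on a simple cycle, the first two claims follow.

Now suppose $c=\gamma=0$, and take a cycle of bridges of cost zero. Every $g_i$ in them determines a regime $S_i=L_{\mu(g_i)}$. Replace each inner $g_i$ by a string with the same image that contains $s_{S_i}$. Moving the symbols around this marker into the adjacent $u$'s, we may assume $g_i=s_{S_i}$. The regimes $S_i$ then form a cycle on which $d\ge0$.

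As $c=0$, all $S_i$ equal one regime $S$, and $d(S,S)=0$. By Lem. 2(3), every $s_Su_is_S$ lies in $S$, and hence so does each whole bridge. This contradicts Def. 4. ∎

### C. A Parsing Lemma

Fix an integer $k\ge0$ and parse $w\in F_l$ from left to right.

1. Read up to the start of the first marker, say $s_S$. This gives a marker-free string $y$.
2. Read the longest string $z\in S$ that begins with this marker and ends with $s_S$, possibly $z=s_S$.
3. Read a string $p$ of $k$ further symbols, and repeat.

Unless $w$ is marker-free, this yields
$$w=y_0z_0\,(p_1y_1z_1)\cdots(p_Ny_Nz_N)\,py,$$
with $z_i\in S_i$, $|p|\le k$ and $y$ marker-free. If $v$ is a prefix of the string following $z_i$, then
$$v\text{ ends with a marker}\quad\Longrightarrow\quad s_{S_i}v\notin S_i.\tag{1}$$
For markers other than $s_{S_i}$, this is Lem. 2(4). For $s_{S_i}$, Lem. 2(3) would otherwise give $z_iv\in S_i$, contradicting the maximality of $z_i$.

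Let $E_{SS'}$ be the set of strings $p_iy_i$ that occur with $(S_{i-1},S_i)=(S,S')$ in some $w\in F_l$.

**Lemma 4.** There is a constant $C_0$, independent of $k,l,\varepsilon$, with the following property. If $l\ge l_0$, $0<\varepsilon\le 1$, and the geometric mean of $Z_\varepsilon(E_{SS'})$ along every cycle is at most $\varepsilon/C_0$, then $\Delta_l\le\varepsilon$.

*Proof.* Let $r$ be the number of regimes. A sequence $S_0,\dots,S_N$ decomposes into cycles and fewer than $r$ further steps. By (F1) and Lem. 2(5), the strings with this sequence have weight $O((C/C_0)^N)$, where $C$ is the constant of (F1) and the implied constant is independent of $N$. There are $r^{N+1}$ sequences. Hence $Z_\varepsilon(F_l)<\infty$ for $C_0=2rC$. ∎

### D. Proof of Thm. 1(3)

*Lower bound.* Choose a simple cycle with mean $c$. Each of its edges $(S,S')$ has $d=d(S,S')\ge1$. Take a path attaining this value, with critical components $K_0,\dots,K_d$. Cut its label into $v_1\cdots v_d$ at one vertex in each of $K_1,\dots,K_{d-1}$. A *block* for this edge is a string
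$$v_1z_1v_2\cdots z_{d-1}v_d\,g,$$
where $z_j$ labels a closed path at the $j$-th cut vertex and $g\in G_{S'}$.

Read from $f_S$, every block leads to the end vertex of the chosen path. So a string of $I_{f_S}$ followed by a block lies in $F$. By (F4), all concatenations of blocks along the cycle lie in $F_l$.

Such a concatenation determines its parts. Given the start of a block, run $\mathcal A$ from $f_S$. The times of leaving $K_1,\dots,K_{d-1}$ determine the $z_j$ and the start of $g$. From there, run $\mathcal A$ from $f_{S'}$. This run is back in $f_{S'}$ at the end of $g$, and leaves its component at a fixed position in the first part $v_1$ of the next block. This determines the start of that block.

By (F1) and (F2), the choices for one block have total weight at least $\varepsilon^{-d}e^{-\varepsilon l}/C$. Hence $Z_\varepsilon(F_l)=\infty$ whenever $\varepsilon^{-c}e^{-\varepsilon l}>C$. This holds for $\varepsilon l=c\log l-c\log\log l-C'$ with a large constant $C'$.

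*Upper bound.* Let $b=\lceil K\log l\rceil$, with a constant $K$ chosen below, and parse with $k=l-2b$. Consider $py\in E_{SS'}$.

Suppose $|y|\le b$. Then $s_Spys_{S'}$ has length at most $l+1$, so it lies in $F$. The path labeled $p$ from $f_S$ therefore meets at most $d(S,S')+1$ critical components. Its initial part inside the component of $f_S$ has a marker-free label, by (1) and Lem. 2(3). The rest meets at most $d(S,S')$ critical components. By Lem. 2(5) and (F3), the number of possible $p$ is at most
$$Ce^{hk}\sum_{t=0}^ke^{-\eta t}(k-t+1)^{d(S,S')-1}\le Cl^{d(S,S')-1}e^{hk}.$$
The possible $y$ have weight at most $C$.

Suppose $|y|>b$. There are at most $Cl^{|M|}e^{hk}$ possible $p\in F$, and the possible $y$ have weight at most $Cl^{-\eta K}$. Together,
$$Z_\varepsilon(E_{SS'})\le C\big(l^{d(S,S')-1}+l^{|M|-\eta K}\big)e^{-\varepsilon k}.$$

For a large enough $K$, the geometric mean along every cycle is thus at most $Cl^{c-1}e^{-\varepsilon k}$. Take $\varepsilon l=c\log l-\log\log l+C'$. Then $\varepsilon b\to0$, and the mean is at most $Ce^{-C'}\log l/l$. For a large constant $C'$ this is below $\varepsilon/C_0$, and Lem. 4 applies. ∎

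### E. Proof of Thm. 1(1) and (2)

*Upper bound.* Parse with $k=0$. By (1), each $y\in E_{SS'}$ gives a string $w=s_Sys_{S'}\in F_l\setminus S$.

Cut $y$ into blocks of length $R$, and pick an idempotent factor in each complete block. For large $l$, these factors and the two markers make $w$ a bridge. So $E_{SS'}=\emptyset$ if $\gamma(S,S')=\infty$. If $\gamma=\infty$, Lem. 4 therefore applies to every $\varepsilon\in(0,1]$, which proves (1).

For finite $\gamma(S,S')$ we show that
$$Z_0(E_{SS'})\le l^Ce^{-\gamma(S,S')l}.\tag{2}$$
Fix $K>\gamma(S,S')/\eta$. By Lem. 2(5), the strings with $|y|>Kl$ contribute at most $Ce^{-\eta Kl}$. So assume $|y|\le Kl$.

Call an interval of positions in $w$ an *obstruction* if its string is not in $F$ but all its proper factors are. Obstructions are not nested and have length at least $l+2$. Suppose $[a,b]$ and $[a',b']$, with $a<a'$, both contain $t$ and $t+1$. Then $w|_{[a,b]}\notin F$ and $w|_{[a',b]}\in F$, so $\mu(w|_{[a,t]})\neq\mu(w|_{[a',t]})$. Hence at most $|M|$ obstructions contain any two adjacent positions, and $w$ has at most $C$ obstructions in total.

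Mark the first and last symbol of every obstruction. The unmarked stretches of $y$ lie in $F$. By Lem. 2(2), $y$ consists of at most $C$ pieces, each a single symbol or an idempotent string without marked symbols.

Put $l'=l-2\max_S|s_S|$. All but at most $C$ residue classes modulo $l'$ avoid the single symbol pieces. For such a class, let $g_1,\dots,g_{j-1}$ be the pieces that meet it, and write
$$w=g_0u_1g_1\cdots u_jg_j,\qquad g_0=s_S,\quad g_j=s_{S'}.$$
Each $u_i$ is shorter than $l'$. An obstruction inside $g_{i-1}u_ig_i$ cannot begin or end in one of $g_1,\dots,g_{j-1}$. It would therefore be shorter than $l$, which is impossible. So this factorization is a bridge, and its cost is at least $\gamma(S,S')$.

A piece $g$ meets at most $|g|$ classes. Summing over the classes gives
$$\sum_{g}|g|\,(h-h_{\mu(g)})\ge(l-C)\,\gamma(S,S'),\tag{3}$$
where $g$ ranges over the idempotent pieces of $y$.

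Group the strings $y$ by their single symbols and by the lengths and images of their idempotent pieces. There are at most $l^C$ groups. By Lem. 2(1) and (3), each group has weight at most $e^{-(l-C)\gamma(S,S')}$. This proves (2), and Lem. 4 gives $\Delta_l\le l^Ce^{-\gamma l}$.

*Lower bound.* Fix a cycle of bridges with mean cost $\gamma$. For a bridge $g_0u_1\cdots u_jg_j$ from $S$ to $S'$, form the blocks
$$xg,\qquad x=u_1g_1'\cdots g'_{j-1}u_js_{S'},\qquad g\in G_{S'}.$$
Here $g_i'\in I_{\mu(g_i)}$ has a fixed length in $[l,l+C]$, chosen by Lem. 2(1). Thus $x$ has a fixed length of at most $Cl$. For $\varepsilon\le1/l$, the blocks have weight at least $e^{-\gamma(S,S')l}/(C\varepsilon)$. By (F4), their concatenations along the cycle lie in $F_l$.

The start of a block determines the start of its part $g$. Run $\mathcal A$ from $f_{S'}$ at this position. The run is back in $f_{S'}$ at the end of $g$. As the next bridge is not in $S'$, Lem. 2(3) shows that the run leaves the component or stops within the next part $x$. This leaves at most $Cl$ possible starts for the next block.

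A string therefore has at most $(Cl)^N$ decompositions into $N$ blocks. If $N$ is a multiple of the cycle length, we obtain
$$Z_\varepsilon(F_l)\ge\Big(\frac{e^{-\gamma l}}{Cl\varepsilon}\Big)^N.$$
Letting $N\to\infty$ gives $\Delta_l\ge e^{-\gamma l}/(Cl)$. ∎

### F. Proof of Thm. 2

(1) Only the states $0$ and $n-1$ of $\mathcal Q_n$ share an output. Their sets of output strings of length two are $\{00,01\}$ and $\{00\}$. So the quotient in [1, Def. 10] is $\mathcal Q_n$ itself for $l\ge2$.

In $F_l$, the output runs cyclically through $0,\dots,n-2$, and every interior run of zeros has length at least $l$. Hence $\Delta_l$ is the value of $\varepsilon$ at which the strings making up one period have weight one:
$$e^{-\varepsilon(l-1)}(e^\varepsilon-1)^{-(n-1)}=1.$$
Solving for $\varepsilon$ gives the claim.

For the other parts we use a common construction. Let $H$ be a finite directed graph without loops. Let $\mathcal P$ be a finite set of paths with at least two edges, such that every long enough path contains one of them. The states of the machine, all initial, are the finitely many paths containing no member of $\mathcal P$. A state emits its last vertex, and then either stays or is extended by one edge to another state.

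Here $h=0$. Call an instant at which the output changes a *switch*. A string lies in $F_l$ iff it follows a path of $H$, with repeated symbols, and the first and last switch of every occurrence of a member of $\mathcal P$ are at least $l$ apart.

(2) Write $c=p/q$ with $p\ge2$. Let $H$ be a cycle of $p$ vertices, divided into $q$ arcs with $p_1,\dots,p_q\geq1$ vertices. Let $\mathcal P$ consist of the arcs, each extended by one vertex at both ends. Then every complete arc must last at least $l$ steps, so $\Delta_l$ solves
$$\prod_{i=1}^q\ \sum_{t\ge l}\binom{t-1}{p_i-1}e^{-\varepsilon t}=1.$$
For $1/l\le\varepsilon\le1$, the left side is $\Theta\big((l^{c-1}e^{-\varepsilon l}/\varepsilon)^q\big)$. It is decreasing in $\varepsilon$, which gives the claim.

(3) The output proceeds in rounds. Round $i$ has the switches
$$a_0(i)<b_0(i)<a_1(i)<b_1(i)<\dots<a_k(i)<b_k(i)$$
and a freely chosen *type* $J_i\subseteq\{1,\dots,k\}$ containing no two consecutive numbers. A vertex of $H$ records the name of the latest switch and the type of its round. We choose $\mathcal P$ to impose, for $0\le r\le k$,
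$$\begin{aligned}b_r(i)&\ge b_r(i-1)+l&&\text{if }r\notin J_i,\\ a_r(i)&\ge b_r(i-1)+l&&\text{if }r+1\in J_i.\end{aligned}\tag{4}$$
As $0\notin J_i$, every long path contains a member of $\mathcal P$. Put
$$A=(2k+2)\log l-\sum_{j=2}^{k+2}\log^{(j)}l.$$

*Lower bound.* Let $m_0=\lceil\log l\rceil$, $m_{r+1}=\lceil\log m_r\rceil$ and $\sigma=\lfloor l/(4k+4)\rfloor$. For $r\ge1$, put $r\in J_i$ iff $i\equiv r\pmod{2m_r}$. By parity, these types are admissible.

In each round choose integers $x_r\in[\sigma/(2m_r),\sigma/m_r]$, and set $b_0(i)=b_0(i-1)+l+x_0$. For $r\ge1$, the offset $b_r-b_0$ starts at $4r\sigma$. It increases by $x_r$ if $r\notin J_i$, and is reset to $4r\sigma+x_r$ otherwise. It thus stays in $[4r\sigma,(4r+2)\sigma]$, so consecutive $b$-switches are at least $2\sigma$ apart.

If $r+1\in J_i$, place $a_r(i)$ at any of the $x_r$ instants before $b_r(i)$. Otherwise, place it at any of the $\sigma$ instants before $b_r(i)$. Then (4) holds. The logarithm of the number of choices per round is on average at least
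$$(2k+2)\log l-\sum_{r=0}^k\log m_r-\sum_{r=0}^{k-1}\frac{\log m_r}{2m_{r+1}}-O(1)=A-O(1).$$
A round lasts at most $l(1+1/\log l)$ steps, so $l\Delta_l\ge A-O(1)$.

*Upper bound.* Fix a large $l$, and count the strings of length $t$ whose complete rounds are $0,\dots,N$, with $N\ge1$. The other strings are polynomially many in $t$. Round $0$ and the incomplete rounds contribute a factor $t^{O(1)}$, and the types contribute $e^{O(N)}$.

Write $t=Nl(1+\theta)$, where $\theta\ge0$ by (4). Let $\nu_r$ be the fraction of the rounds $1,\dots,N$ with $r\in J_i$, so that $\nu_0=\nu_{k+1}=0$. For $j\le2N$, the number of $j$-tuples of nonnegative integers with sum at most $s$ is
$$\binom{s+j}{j}\le e^{O(N)}(1+s/N)^j.$$

Subtract $l$ from each increment of $b_r$ with $r\notin J_i$, and split the remainder at $a_r(i)$ if $r+1\in J_i$. This gives $N(1+\nu_{r+1})$ nonnegative integers with sum at most $Nl(\theta+\nu_r)$. The other $N(1-\nu_{r+1})$ switches $a_r$ form an increasing sequence in $[0,t]$.

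Put $\beta=\log l$ and $v_r=-\log\max(\nu_r,1/\beta)$. Then $\theta+\nu_r+1/l\le e^{-v_r}(2+\beta\theta)$ and $1+\theta+1/l\le2+\beta\theta$. Up to $O(\log t)$, the logarithm of the count is therefore at most
$$N\Big[(2k+2)\big(\log l+\log(2+\beta\theta)\big)-V+O(1)\Big],\qquad V:=\sum_{r=0}^k(1+\nu_{r+1})v_r.\tag{5}$$

To bound $V$, let $\rho$ be the maximum of $1$ and the numbers $(1+v_r)e^{-v_{r+1}}$, $r<k$. Since $\nu_{r+1}\ge e^{-v_{r+1}}-1/\beta$ and $0\le v_r\le\beta$, we have $V\ge\sum_rv_r+\rho-O(1)$.

Define $v_0^*=v_0=\log\beta$ and $v^*_{r+1}=\log(1+v_r^*)$, so that $v_r^*=\log^{(r+2)}l+O(1)$. By the choice of $\rho$, we have $v_{r+1}\ge\log(1+v_r)-\log\rho$. As $\log(1+\cdot)$ is increasing and $1$-Lipschitz on $[0,\infty)$, induction gives $v_r\ge v_r^*-r\log\rho$. Hence
$$V\ge\sum_{r=0}^kv_r^*+\rho-k^2\log\rho-O(1)\ge\sum_{j=2}^{k+2}\log^{(j)}l-O(1).$$

Finally, $(2k+2)\log(2+\beta\theta)\le\beta\theta+O(1)$ and $\beta\le A$. So (5) is at most
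$$N(1+\theta)(A+O(1))=\frac tl\,(A+O(1)).$$
Summing over the polynomially many values of $N$ and the $\nu_r$, and letting $t\to\infty$, gives $l\Delta_l\le A+O(1)$. ∎
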